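\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Lh}{\widehat L}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dl}{\delta_k^{\mathrm{LoRA}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the LoRA Rank Threshold via Column-Space Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) trains a weight update in factored form, which raises the question of
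which adapter ranks exclude spurious solutions. \citet{source} proved that second-order stationary
points of the balanced LoRA objective are globally optimal once $r/r_\star>(2\delta/(1-\delta))^2$,
where $r$ is the adapter rank, $r_\star$ is the rank of the optimal update, and $\delta$ is the
LoRA-RIP constant. We give a short, self-contained proof of their full theorem. We split the error
along the column space of the optimal update. The rank ratio then comes from two trace bounds and
the Cauchy--Schwarz inequality. The proof needs no symmetric lifting, no Eckart--Young theorem and
no optimization over certificates, and it applies to every balancing weight, including zero. A
brief addendum, ending in a $2\times2$ computation, recovers the sharp threshold of
\citet{mcraezhang}, which is smaller by a factor of four.
\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA)~\citep{hu} fine-tunes a frozen weight matrix by adding a product
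$M=UV^\top$ of two factors with $r$ columns each. A small $r$ saves memory. The factorization,
however, makes training nonconvex even when the loss is convex in $M$, and local methods can in
general be expected to find only a second-order stationary point (SOSP). How large must $r$ be for
such a point to be a global minimizer?

\citet[Theorem~4.2]{source} answer this question in terms of the rank $r_\star$ of an optimal update
$M_\star$ and restricted curvature bounds $\alpha\le\beta$ on the loss. Their sufficient condition
is equivalent to $\beta/\alpha<1+\sqrt{r/r_\star}$. Following \citet{rz21,rz22}, they lift the
problem to symmetric matrices, split the lifted error into parts tangent and normal to the
candidate, and search a one-parameter family of certificates. The argument takes one proposition
and seven lemmas. These include a regularized Eckart--Young bound and a scalar minimax problem with
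two regimes.

In this work, we split the error $\Delta=M-M_\star$ with a single projector attached to the
\emph{target}: the orthogonal projector $\Pi$ onto the column space of $M_\star$. Let $R$ be the
part of the negative loss gradient that exceeds the weight-decay level. The proof is then the chain
\[
\alpha\|\Delta\|_F^2
\;\le\;-\langle R,\Delta\rangle
\;\le\;\beta\sqrt{\frac{r_\star}{r}}\;\|(I-\Pi)\Delta\|_F\,\|\Pi\Delta\|_F
\;\le\;\frac\beta2\sqrt{\frac{r_\star}{r}}\;\|\Delta\|_F^2 .
\]
The rank ratio enters in the middle step, through the inequality
$r_\star-c\le(r_\star/r)(r-c)$, where $c\ge0$ measures the overlap of the column spaces of $M$ and
$M_\star$.

\paragraph{Main Contributions:}
\begin{itemize}[leftmargin=1.5em]
\item We prove the main theorem of \citet{source} under its original hypotheses and with all of its
conclusions (Theorem~\ref{thm:main}). The proof has two short lemmas and cites no landscape or
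low-rank approximation result. The main simplification is the trace argument in
Lemma~\ref{lem:overlap}.
\item We show that the same splitting yields the known sharp condition
$\beta/\alpha<1+2\sqrt{r/r_\star}$, with weight decay and any balancing weight
(Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{LoRA landscapes.}
\citet{kim} prove global optimality of SOSPs for LoRA with weight decay when $\beta<2\alpha$, and
\citet{source} make the admissible ratio $\beta/\alpha$ grow with $r/r_\star$. What we extract from
stationarity (Lemma~\ref{lem:split}) is known in substance. Balance of stationary points goes back
to \citet{li} and \citet{zhu}. The rank-one Hessian test is that of \citet{ha}, which \citet{kim}
adapted to weight decay.

\paragraph{Sharp thresholds in low-rank optimization.}
\citet{rz21,rz22} obtained the condition $\beta/\alpha<1+2\sqrt{r/r_\star}$ for positive
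semidefinite problems. For nuclear-norm regularization, \citet{ouyang} give tight conditions under
which factored SOSPs are global. \citet{mcraezhang} establish the threshold $1+2\sqrt{r/r_\star}$
for convex losses with weight decay under curvature bounds of order $r+r_\star$, together with
statistical error bounds and matching counterexamples. As reported by \citet[Remark~1.3]{mcrae},
their Remark~3 also notes weaker variants that need the lower curvature bound only along the error
and the upper bound only in rank two. Our proof of Theorem~\ref{thm:main} uses just these two
bounds as well.

\paragraph{Hard thresholding and short proofs.}
The closest short arguments concern the rank-constrained problem without weight decay.
\citet{liubarber} compute the relative concavity of hard thresholding for vectors and transfer it to
matrices. In our notation, their result is the bound
$-\langle R,\Delta\rangle\le\frac\beta2\sqrt{r_\star/r}\,\|\Delta\|_F^2$. The revised version of
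\citet{tz} observes that this bound and restricted strong convexity exclude spurious fixed points
of projected gradient descent when $\beta/\alpha<2\sqrt{r/r_\star}$. Our chain has the same
outline, and that outline is not ours. The same paper reaches the sharp threshold without weight
decay. It compresses the gradient to the joint row and column spaces, completes a square, applies
the Eckart--Young theorem, and counts the singular values retained from each of two blocks.

Lemma~\ref{lem:overlap} replaces the matrix inequality at the center of each of these routes. It
refines the Liu--Barber bound to a product form, and it is proved directly by taking two traces. The
overlap $c$ plays the role of the number of shared coordinates in the support counting used for
sparse vectors~\citep{jain,liubarber}.

\section{Preliminaries}

\paragraph{The LoRA objective.}
Let $\Lh:\R^{n_1\times n_2}\to\R$ be a twice continuously differentiable loss, not necessarily
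convex. For $U\in\R^{n_1\times r}$ and $V\in\R^{n_2\times r}$, weight decay $\lambda>0$ and
balancing weight $\mu\ge0$, set
\[
h_{\mu,\lambda}(U,V):=\Lh(UV^\top)+\frac\mu4\|U^\top U-V^\top V\|_F^2
+\frac\lambda2\bigl(\|U\|_F^2+\|V\|_F^2\bigr).
\]
Standard LoRA is the case $\mu=0$. An SOSP is a point with zero gradient and positive semidefinite
Hessian. A pair $(U,V)$ is \emph{balanced} if $U^\top U=V^\top V$.

\paragraph{Notation.}
We write $\langle A,B\rangle=\tr(A^\top B)$, and $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ for the
operator and nuclear norms. The $r$-th largest singular value of $M$ is $\sigma_r(M)$, taken to be
zero if $\rank M<r$.

\paragraph{The low-rank target.}
Candidates are compared with a minimizer of $F_\lambda(M):=\Lh(M)+\lambda\|M\|_*$.

\begin{assumption}[Low-rank minimizer]
\label{asm:target}
The function $F_\lambda$ has a global minimizer $M_\star$ of rank $r_\star$, with
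$1\le r_\star\le r$.
\end{assumption}

Fix a balanced factorization $M_\star=U_\star V_\star^\top$ with $r_\star$ columns, and put
$X:=[\begin{smallmatrix}U\\V\end{smallmatrix}]$ and
$Z:=[\begin{smallmatrix}U_\star\\V_\star\end{smallmatrix}]$. These stacked matrices are needed only
to state the conclusion.

\section{Rank Thresholds from Column-Space Overlap}
\label{sec:results}

\subsection{The LoRA-RIP Condition}

\begin{assumption}[Restricted curvature on a segment]
\label{asm:curv}
For the candidate $M=UV^\top$, there are $k\ge r+r_\star$ and $0<\alpha\le\beta<\infty$ such that
\[
\alpha\|H\|_F^2\le\bigl\langle\nabla^2\Lh(M_t)[H],H\bigr\rangle\le\beta\|H\|_F^2,
\qquad M_t:=M_\star+t(M-M_\star),
\]
whenever $t\in[0,1]$ and $\rank H\le k$.
\end{assumption}

The LoRA-RIP constant of \citet{source} is $\dl:=(\beta-\alpha)/(\beta+\alpha)$. It satisfies
\begin{equation}
\label{eq:dictionary}
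\frac{2\dl}{1-\dl}=\frac\beta\alpha-1 .
\end{equation}

\subsection{Main Landscape Results}

We first describe the argument. At an SOSP, clip the singular values of $-\nabla\Lh(M)$ at
$\lambda$. The clipped matrix is a subgradient of $\lambda\|\cdot\|_*$ at $M$, and monotonicity of
subgradients lets us discard it. The excess $R$ is orthogonal to the columns and rows of $M$, and
one Hessian test gives $\|R\|_{\op}\le\beta\sigma$, where $\sigma=\sigma_r(M)$.

Suppose that the column spaces of $M$ and $M_\star$ have overlap $c$, defined as the trace of the
product of their projectors. Inside the column space of the target, $R$ can occupy only $r_\star-c$
dimensions, each with size at most $\beta\sigma$. Outside it, $M$ occupies $r-c$ dimensions, each
with size at least $\sigma$, and all of this is error. Comparing the two counts gives the factor
$\sqrt{r_\star/r}$.

\begin{theorem}[Global optimality of SOSPs]
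\label{thm:main}
Let Assumption~\ref{asm:target} hold, let $\lambda>0$ and $\mu\ge0$, and let $(U,V)$ be an SOSP of
$h_{\mu,\lambda}$ whose product satisfies Assumption~\ref{asm:curv}. If
\begin{equation}
\label{eq:threshold}
\frac r{r_\star}>\left(\frac{2\dl}{1-\dl}\right)^2,
\end{equation}
then $(U,V)$ is a global minimizer of $h_{\mu,\lambda}$, $UV^\top=M_\star$, and $XX^\top=ZZ^\top$.
\end{theorem}

The choice $\mu=\alpha/2$ gives Theorem~4.2 of \citet{source}. The choice $\mu=0$ gives their
Corollary~4.4 on standard LoRA, with no transfer argument. Appendix~\ref{app:main} contains the
proof.

That proof applies the upper curvature bound only at $M$. Applying it also along the segment, on
the plane spanned by the two parts of the error, gives the threshold of \citet{mcraezhang}.

\begin{proposition}[Sharp threshold]
\label{prop:sharp}
Theorem~\ref{thm:main} remains true when \eqref{eq:threshold} is weakened to
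\begin{equation}
\label{eq:sharp}
\frac r{r_\star}>\left(\frac{\dl}{1-\dl}\right)^2,
\qquad\text{that is,}\qquad
\frac\beta\alpha<1+2\sqrt{\frac r{r_\star}} .
\end{equation}
\end{proposition}

This is proved in Appendix~\ref{app:sharp}. It is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}

The benefit of extra adapter rank can be read from a dimension count. A rank-$r$ candidate places
at least $r/r_\star$ times as many directions outside the column space of the target as it misses
inside that space. Written with traces, this count proves the LoRA rank threshold in the original
matrix space, and it also leads to the sharp constant.

\clearpage
\appendix

\section{Appendix Overview}

\begin{itemize}[leftmargin=1.5em]
\item Appendix~\ref{app:facts} recalls two standard facts about the nuclear norm.
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main}.
\item Appendix~\ref{app:sharp} proves Proposition~\ref{prop:sharp}.
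\item Appendix~\ref{app:limits} states the limits of our claims.
\end{itemize}

\section{Detailed Proofs for Section~\ref{sec:results}}

\subsection{Standard Facts}
\label{app:facts}

\paragraph{Subgradients.}
A matrix $S$ is a subgradient of $\lambda\|\cdot\|_*$ at $M$ exactly when
\begin{equation}
\label{eq:subgrad}
\|S\|_{\op}\le\lambda\qquad\text{and}\qquad\langle S,M\rangle=\lambda\|M\|_* .
\end{equation}
By first-order optimality, $S_\star:=-\nabla\Lh(M_\star)$ is such a subgradient at $M_\star$.

\paragraph{Balanced factors.}
If $(U,V)$ is balanced and $M=UV^\top$, then $(UU^\top)^2=UV^\top VU^\top=MM^\top$, and likewise
$(VV^\top)^2=M^\top M$. Hence
\begin{equation}
\label{eq:balanced}
UU^\top=(MM^\top)^{1/2},\qquad VV^\top=(M^\top M)^{1/2},\qquad\|U\|_F^2=\|V\|_F^2=\|M\|_* .
\end{equation}
In particular, the smallest eigenvalue of the $r\times r$ matrix $U^\top U$ is $\sigma_r(M)$.

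\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $(U,V)$ be an SOSP of $h_{\mu,\lambda}$, and let Assumptions~\ref{asm:target}
and~\ref{asm:curv} hold. Let $\Pi$ be the orthogonal projector onto the column space of $M_\star$,
and write
\begin{gather*}
M:=UV^\top,\qquad G:=\nabla\Lh(M),\qquad\sigma:=\sigma_r(M),\\
\Delta:=M-M_\star,\qquad x:=\|(I-\Pi)\Delta\|_F,\qquad y:=\|\Pi\Delta\|_F .
\end{gather*}
Then $x^2+y^2=\|\Delta\|_F^2$ and $(I-\Pi)\Delta=(I-\Pi)M$.

\begin{lemma}[Clipping the gradient]
\label{lem:split}
The pair $(U,V)$ is balanced, and $-G=S+R$ with
\[
\|S\|_{\op}\le\lambda,\quad SV=\lambda U,
\qquad\qquad
\|R\|_{\op}\le\beta\sigma,\quad U^\top R=0,\quad RV=0 .
\]
\end{lemma}

\begin{proof}
With $B:=U^\top U-V^\top V$, the first-order conditions are
\[
GV+\lambda U+\mu UB=0,\qquad G^\top U+\lambda V-\mu VB=0 .
\]
Take inner products with $UB$ and $-VB$, respectively, and add. The terms in $G$ cancel because $B$
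is symmetric, leaving $\lambda\|B\|_F^2+\mu\|UB\|_F^2+\mu\|VB\|_F^2=0$. So $B=0$, $-GV=\lambda U$
and $-G^\top U=\lambda V$.

Take a singular value decomposition $-G=\sum_j\gamma_ju_jv_j^\top$ and set
\[
S:=\sum_j\min\{\gamma_j,\lambda\}\,u_jv_j^\top,\qquad
R:=\sum_{j:\,\gamma_j>\lambda}(\gamma_j-\lambda)\,u_jv_j^\top .
\]
It suffices to show that each triple $(\gamma,u,v)$ occurring in $R$ satisfies $U^\top u=0$,
$V^\top v=0$ and $\gamma-\lambda\le\beta\sigma$. Since $GG^\top U=\lambda^2U$ and
$GG^\top u=\gamma^2u$ with $\gamma>\lambda$, we have $U^\top u=0$. In the same way, $V^\top v=0$.

Let $w$ be a unit eigenvector of $U^\top U=V^\top V$ with eigenvalue $\sigma$. The pair
$(U+tuw^\top,V+tvw^\top)$ is balanced for every $t$, since both Gram matrices grow by $t^2ww^\top$.
Its product is $M+tH+t^2uv^\top$, where $H:=u(Vw)^\top+(Uw)v^\top$ has rank at most $2\le k$ and
$\|H\|_F^2=2\sigma$. The second derivative of $h_{\mu,\lambda}$ along this line at $t=0$ gives
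\[
0\le\bigl\langle\nabla^2\Lh(M)[H],H\bigr\rangle+2u^\top Gv+2\lambda
\le2(\beta\sigma-\gamma+\lambda). \qedhere
\]
\end{proof}

\begin{lemma}[Overlap bound]
\label{lem:overlap}
The matrix $R$ satisfies $-\langle R,\Delta\rangle\le\beta\sqrt{r_\star/r}\;xy$.
\end{lemma}

\begin{proof}
If $\sigma=0$, then $R=0$. Otherwise the orthogonal projector $P$ onto the column space of $M$ has
rank $r$, and
\[
RR^\top\preceq\beta^2\sigma^2(I-P),\qquad MM^\top\succeq\sigma^2P .
\]
Take traces against $\Pi$ and $I-\Pi$, respectively. With $c:=\tr(\Pi P)\ge0$, this gives
\[
\|\Pi R\|_F^2\le\beta^2\sigma^2(r_\star-c),\qquad x^2=\|(I-\Pi)M\|_F^2\ge\sigma^2(r-c).
\]
Since $r_\star\le r$, we have $r_\star-c\le(r_\star/r)(r-c)$, and so
$\|\Pi R\|_F\le\beta\sqrt{r_\star/r}\;x$. Finally, $RV=0$ makes $R$ orthogonal to
$(I-\Pi)\Delta=(I-\Pi)UV^\top$. Hence
$-\langle R,\Delta\rangle=-\langle\Pi R,\Pi\Delta\rangle\le\|\Pi R\|_F\,y$.
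\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:split} and \eqref{eq:balanced},
$\langle S,M\rangle=\langle SV,U\rangle=\lambda\|M\|_*$, so $S$ is a subgradient of
$\lambda\|\cdot\|_*$ at $M$. Monotonicity of subgradients gives
$\langle S-S_\star,\Delta\rangle\ge0$. Since $\rank\Delta\le k$, we may integrate the lower
curvature bound along the segment. Together with Lemma~\ref{lem:overlap}, this yields
\begin{equation}
\label{eq:chain}
\alpha\|\Delta\|_F^2
\le\bigl\langle G-\nabla\Lh(M_\star),\Delta\bigr\rangle
=\langle S_\star-S-R,\Delta\rangle
\le-\langle R,\Delta\rangle
\le\beta\sqrt{\frac{r_\star}r}\;xy .
\end{equation}
By \eqref{eq:dictionary} and \eqref{eq:threshold},
$\beta/\alpha<1+\sqrt{r/r_\star}\le2\sqrt{r/r_\star}$. Since $xy\le\frac12\|\Delta\|_F^2$,
inequality \eqref{eq:chain} forces $\Delta=0$.

Thus $(U,V)$ and $(U_\star,V_\star)$ are balanced factorizations of the same matrix, and
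\eqref{eq:balanced} shows that $XX^\top$ and $ZZ^\top$ agree block by block. It also shows that
$h_{\mu,\lambda}(U,V)=F_\lambda(M_\star)$. Every pair $(U',V')$ satisfies
$\|U'V'^\top\|_*\le\frac12(\|U'\|_F^2+\|V'\|_F^2)$, by the triangle inequality over columns.
Therefore $h_{\mu,\lambda}(U',V')\ge F_\lambda(U'V'^\top)\ge F_\lambda(M_\star)$, and $(U,V)$ is a
global minimizer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
We keep the notation above. Inequality \eqref{eq:chain} and the last paragraph of the preceding
proof did not use \eqref{eq:threshold}. It therefore suffices to show that $\Delta\ne0$ contradicts
\eqref{eq:sharp}.

\emph{A sign condition.}
Let $\Pi'$ be the orthogonal projector onto the row space of $M_\star$, and put
$U_\perp:=(I-\Pi)U$ and $V_\perp:=(I-\Pi')V$. Transposing the whole problem preserves the
hypotheses and exchanges these two matrices, so we may assume $\|V_\perp\|_F\le\|U_\perp\|_F$.

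Let $M_\star=\sum_is_ip_iq_i^\top$ be a compact singular value decomposition. Condition
\eqref{eq:subgrad} at $M_\star$ forces $p_i^\top S_\star q_i=\lambda$ for every $i$. As
$\|S_\star\|_{\op}\le\lambda$, it follows that $S_\star q_i=\lambda p_i$ and
$S_\star^\top p_i=\lambda q_i$, and hence $\Pi S_\star=S_\star\Pi'$. Using
$(I-\Pi)\Delta=U_\perp V^\top$, $SV=\lambda U$ and $RV=0$, we obtain
\begin{equation}
\label{eq:sign}
\bigl\langle S_\star-S-R,(I-\Pi)\Delta\bigr\rangle
=\langle S_\star V-\lambda U,U_\perp\rangle
=\langle S_\star V_\perp,U_\perp\rangle-\lambda\|U_\perp\|_F^2\le0 .
\end{equation}

\emph{A $2\times2$ computation.}
Suppose $\Delta\ne0$. Then $x,y>0$ by \eqref{eq:chain}. The averaged Hessian
$\mathcal H:=\int_0^1\nabla^2\Lh(M_t)\,dt$ satisfies $\mathcal H[\Delta]=S_\star-S-R$. The matrices
$(I-\Pi)\Delta/x$ and $\Pi\Delta/y$ are orthonormal and have ranks at most $r$ and $r_\star$, so
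Assumption~\ref{asm:curv} applies to their span. In this basis, $\Delta$ has coordinates $(x,y)$,
and the quadratic form of $\mathcal H$ has a matrix
\[
\begin{bmatrix}a&-b\\-b&d\end{bmatrix}
\qquad\text{with eigenvalues}\qquad\alpha\le\ell_1\le\ell_2\le\beta .
\]
Inequality \eqref{eq:sign} says $ax\le by$, so $b>0$. For
$e:=\langle\mathcal H[\Delta],\Delta\rangle=ax^2-2bxy+dy^2$, we get
\[
e=\frac{(ax-by)^2+(ad-b^2)y^2}{a}\ge\frac{\ell_1\ell_2\,y^2}{a}\ge\frac{\ell_1\ell_2}{b}\,xy .
\]
Also $2b\le\sqrt{(a-d)^2+4b^2}=\ell_2-\ell_1$, and $e\le\beta\sqrt{r_\star/r}\;xy$ by
\eqref{eq:chain}. Therefore
\[
2xy\le\Bigl(\frac1{\ell_1}-\frac1{\ell_2}\Bigr)e
\le\Bigl(\frac1\alpha-\frac1\beta\Bigr)\beta\sqrt{\frac{r_\star}r}\;xy .
\]
This gives $\beta/\alpha\ge1+2\sqrt{r/r_\star}$, contrary to \eqref{eq:sharp}.
\end{proof}

\section{Limitations}
\label{app:limits}

Our contribution is the proof. The thresholds \eqref{eq:threshold} and \eqref{eq:sharp} are due to
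the authors credited in Section~\ref{sec:related}. We compare with \citet{mcraezhang} and
\citet{ouyang} at the level of their stated results and have not examined their proofs. Like the
theorem it reproves, our argument concerns exact SOSPs for a single adapted matrix with a low-rank
global minimizer. We do not treat approximate stationarity or statistical error bounds.

\end{document}
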